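# Minimax Optimal Heavy-Tailed Bandits Against Every Quantile

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study stochastic multiarmed bandits whose rewards have a $p$th moment bounded by an unknown constant $\nu_p$, where $1<p\le2$. Lee and Lim gave a regret bound of order $K^{1-1/p}T^{1/p}$ for this problem, with a coefficient exponential in $\nu_p$. We show that this rate is one point of an optimal trade-off, and we determine the whole trade-off. First, we prove a lower bound that relates the regret on easy instances to the regret on instances with few good actions. Second, we propose a screened tournament with an exploration budget $N$. Its regret against the $m$th best action is $O(N+T(K/(mN))^{p-1})$, simultaneously for all $m$, $T$ and $\nu_p$, none of which it receives. The bound has no logarithmic factor in $K$, $m$, $N$ or $T$, and it matches the lower bound for every $m\le K/2$. Its coefficient is $\nu_p\ln^3\nu_p$ for large $\nu_p$, and a coefficient of order $\nu_p$ is necessary. Third, for a single prescribed $m$, a simpler tournament attains the order $\nu_p$. Both methods store two actions and a constant number of statistics.**

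***Index Terms*—Heavy-tailed noise, multiarmed bandits (MABs), Pareto optimality, quantile regret.**

## I. Introduction

In a stochastic multiarmed bandit (MAB), an agent repeatedly selects one of $K$ actions and observes a random reward. Its regret over $T$ rounds is the expected reward lost relative to the best action. When rewards have only a finite $p$th moment, the worst case regret is $\Omega(K^{1-1/p}T^{1/p})$ [2]. Wei and Srivastava [3] attained this rate with a known moment bound $\nu_p$. Lee and Lim [1] proposed MR-UCB, which replaces $\nu_p$ by an arbitrary scale $c>0$. Their main result [1, Th. 5] states that

$$\mathcal R_T\le O\big(c^{\frac p{p-1}}e^{b_p\nu_p/c^p}K^{1-1/p}T^{1/p}\big),\tag{1}$$

where $b_p$ depends only on $p$.

Bound (1) charges for all $K$ actions, however many of them are good, and it is vacuous for $K\ge T$. If $m$ actions are good, the effective size of the problem is $K/m$, but $m$ is usually unknown. For sub-Gaussian rewards of known scale, Zhu and Nowak [7] determined the cost of not knowing $m$ up to a factor $\ln^{5/2}T$. We know of no corresponding result for heavy tails.

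Heavy tails add a conflict. Finding rare good actions calls for short tests of many actions. However, a poor action can look good until a rare large loss occurs, so fine comparisons call for long tests of few actions. Running a search at every intermediate scale multiplies the regret by the number of scales. We remove this factor with a test under which an action of a given gap is expensive at only a few scales. Our contributions are as follows.

1. We prove a lower bound on joint adaptation to $m$ and $\nu_p$ (Theorem 1).
2. We propose a minimax optimal robust screened tournament (MR-ST). With $\lambda=\max(1,\nu_p/c^p)$ and an absolute constant $C$, its regret against the $m$th best action is at most
$$Cc\lambda\ln^3(e\lambda)\Big[N+T\Big(\frac K{mN}\Big)^{p-1}\Big]\tag{2}$$
for every $m$ and $T$ (Theorem 2). For $m=1$ and $N=K^{1-1/p}T^{1/p}$, this is (1) with a nearly linear coefficient in place of the exponential one.
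3. We deduce the Pareto frontier in $m$ up to absolute constants, uniformly in $p\in(1,2]$ (Corollary 2). At $p=2$, this removes the factor $\ln^{5/2}T$ from [7] and requires only second moments.
4. For one prescribed $m$, we remove the factor $\ln^3(e\lambda)$ (Theorem 3).
5. Both methods use a constant number of memory words, whereas MR-UCB recomputes its estimator from all past rewards.

## II. Background

At round $t$, the agent selects $a_t\in\mathcal A$, where $|\mathcal A|=K$. It receives an independent copy of a reward $\mathbf R_{a_t}$ with mean $r_{a_t}$. As in [1, Th. 2], we assume

$$\mathbb E|\mathbf R_a|^p\le\nu_p\quad\text{for all }a\in\mathcal A,\tag{3}$$

where $p$ is known and $\nu_p$ is unknown. Let $q=p/(p-1)$, and let $r_{(m)}$ be the $m$th largest mean. For a level $\mu$, define

$$\mathcal R_T[\mu]:=\mathbb E\sum_{t=1}^T(\mu-r_{a_t})_+,\qquad \mathcal R_T(m):=\mathcal R_T[r_{(m)}].$$

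Because of the positive part, $\mathcal R_T(m)$ upper bounds the quantile regret of [5]. It equals the usual regret $\mathcal R_T$ whenever at least $m$ actions are optimal. The letter $C$ denotes absolute constants, which in particular do not depend on $p$. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### A. Minimax Optimality Under Light-Tailed Noise

MOSS [4] has regret $O(\sqrt{KT})$. Building on Hadiji [6], MOSS++ [7] runs MOSS on shrinking random subsets for growing periods. It is Pareto optimal in $m$ up to logarithms. Ji *et al.* [8], [9] recently studied a given number $m$ of optimal actions. By retaining a good action across iterations, they obtained the tight rate $\sqrt{KT/m}$ for $m\le K/2$ [9].

With constant memory, optimal regret is known up to logarithmic factors [10], [11]. Champion–challenger tests are standard in streaming best-action identification [12], [13], [14]. Unlike the streaming literature, we do not limit how often an action may be drawn again.

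### B. Minimax Optimality Under Heavy-Tailed Noise

With known $\nu_p$, the optimal regret is of order $\nu_p^{1/p}K^{1/q}T^{1/p}$ [2], [3]. One algorithm cannot attain this for all $\nu_p$ [15], unless further assumptions are made [16], [17]. Genalti and Metelli [18] characterized, up to logarithms, the rates in $T$ that remain possible when the coefficient must be $\nu_p^{1/p}$. Like [1], we keep the optimal rate in $T$ and allow a larger coefficient. Table I compares the closest results.

**TABLE I. Regret bounds with $c=1$ and $\lambda=\max(1,\nu_p)$**

| Algorithm | Noise | Comparator | Regret $O(\cdot)$ | Scale known |
|---|---|---|---|---|
| Robust MOSS [3] | $p$th moment | $m=1$ | $\nu_p^{1/p}K^{1/q}T^{1/p}$ | yes |
| MR-UCB [1] | $p$th moment | $m=1$ | $e^{b_p\nu_p}K^{1/q}T^{1/p}$ | no |
| Ji *et al.* [9] | light tails | one $m$ | $\sqrt{KT/m}$ | yes |
| MOSS++ [7] | light tails | all $m$ | $(N+\frac{TK}{mN})\ln^{5/2}T$ | yes |
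| Theorem 3 | $p$th moment | one $m$ | $\lambda(K/m)^{1/q}T^{1/p}$ | no |
| Theorem 2 | $p$th moment | all $m$ | $\lambda\ln^3(e\lambda)\big(N+T(\frac K{mN})^{p-1}\big)$ | no |

## III. Limits of Existing Methods

### A. A Lower Bound for Every Algorithm

Call an instance *easy* if its rewards are deterministic, lie in $[0,1]$, and exactly $\lfloor K/2\rfloor$ actions are optimal.

**Theorem 1.** *Suppose that an algorithm has $\mathcal R_T\le B$ on every easy instance. For every $1\le m\le K/2$ and $\nu\ge1$, there is an instance with at least $m$ optimal actions and $p$th moments at most $\nu$ on which*

$$\mathcal R_T\ge\frac T{128}\min\Big\{1,\ \nu\Big(\frac K{mB}\Big)^{p-1}\Big\}.$$

The proof is in Appendix A. It combines the trade-off argument of [6], [7] with the rare-reward distributions of [2], [15].

### B. Consequences for MR-UCB and Robust MOSS

Taking $m=\nu=1$ and solving for $B$ gives the following.

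**Corollary 1.** *Suppose that $\mathcal R_T\le AK^{1/q}T^{1/p}<T/128$ whenever $\nu_p\le1$. Then the worst regret on easy instances is at least $(128A)^{-1/(p-1)}K^{1/q}T^{1/p}$.*

Thus a method tuned to a single best action gains nothing in order when half of the actions are optimal. No algorithm is minimax optimal for every $m$, so we seek a family of algorithms that attains the trade-off of Theorem 1.

We do not use (1) below. Its printed proof contains a slip: the integral in [1, (42)] equals $\frac12\Gamma(2q+1)(6c/\Delta)^{2q}$, but it is given the exponent $q$ in [1, (43)].

## IV. Optimal Strategy for Every Quantile

Our methods access actions through independent draws from a distribution $\pi$, which is uniform on $\mathcal A$ unless stated otherwise. They divide every reward by $c$. Except in theorem statements, rewards and regrets are expressed in these units. Let $[x]_H=\max(-H,\min(H,x))$.

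### A. Minimax Optimal Robust Screened Tournament

Fix a budget $N\ge1$. Pass $k$ has resolution $g_k$, clipping level $M_k$ and $N_k$ challengers, where

$$g_k=2^{-k},\qquad M_k=2^{k/(p-1)},\qquad N_k=\lceil N/M_k\rceil.$$

The last pass is $k_\star=\max\{k:M_k\le N\}$. Let $n_k$ be the least power of two that is at least $M_k/g_k$, and set

$$J_k=\lfloor\sqrt{N_k}\rfloor,\qquad L_k=n_k\lceil\ln(N_k+1)\rceil.$$

Within a pass, we omit the index $k$ from $g,M,n,J,L$. For $0\le k\le k_\star$,

$$M^{1-p}=g\le1\le M,\qquad M\le ng\le2M,\qquad N_kM\le2N,\qquad M_{k+1}\ge2M_k.\tag{4}$$

A *trial* of an action against a threshold $\theta$ has two parts. Every pull in it is a new one.

*Screen.* For $d=\log_2n,\dots,1,0$, pull the action $s_d=2^{-d}n$ times. With $H_d=M/(d+1)^2$, compute from this block

$$Y_d=\frac1{s_d}\Big(3H_d+\sum_{i=1}^{s_d}[\mathbf R_i]_{H_d}\Big).$$

*Run.* For $s=1,\dots,L$, pull the action once more and compute from the rewards of the run

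$$V_s=\frac1s\Big(3M+\sum_{i=1}^s[\mathbf R_i]_M\Big).$$

The action is rejected as soon as one of these statistics is at most $\theta$. Otherwise it is accepted, with *score* $Z=\min\{\min_dY_d,\min_sV_s\}$.

**Algorithm 1: MR-ST**

**Input:** $p$, $c$, $N$.

1. Draw an initial champion from $\pi$.
2. For $k=0,\dots,k_\star$:
   - Trial $0$: test the champion against $-\infty$ and set $\theta$ to its score.
   - For $j=1,\dots,N_k$:
     - Trial $j$: draw a challenger from $\pi$ and test it against $\theta$.
     - If it is accepted, make it the champion and set $\theta$ to its score.
     - If $j=J_k$, increase $\theta$ by $2g_k$.
3. Select the champion in all remaining rounds.

The shrinking samples of actions follow [6], [7], and the retained champion follows [9], [12], [13]. The run is a ruin problem for a random walk, a viewpoint used for many-armed bandits in [19].

Two further devices remove the logarithms. The screen rejects actions with gaps far above $g_k$ at a cost far below $M_k$. The single increase of $\theta$ prevents actions close to the champion from repeatedly taking long runs, and it does so without knowledge of $\nu_p$.

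### B. Tournament for a Single Quantile

Suppose that $m$ and $T\ge K/m$ are given. The method MR-T is Algorithm 1 with three changes:

- The screen is omitted, so $Z=\min_sV_s$.
- Every pass has $N_k=\lceil4K/m\rceil$ challengers.
- The last pass is $k_\star=\max\{k:2^{kq}\le mT/K\}$.

### C. Theoretical Analysis

Fix $\mu$ and $\varepsilon>0$ such that $\pi\{a:r_a\ge\mu\}\ge\varepsilon$. The *gap* of an action is $\Delta=(\mu-r_a)_+$. Put

$$\lambda=\max(1,\nu_p/c^p),\qquad\rho=\lambda\ln^3(e\lambda).$$

For the analysis, let the algorithm continue beyond round $T$. Draw all challengers in advance, and give each trial its own infinite supply of rewards. The score $Z_{k,j}$ of trial $j$ in pass $k$ is then defined even if the trial stops early. Acceptance is equivalent to $Z_{k,j}>\theta$.

Let $r_{k,j}$ be the mean of the action in that trial, and define

$$U_{k,j}=(r_{k,j}-Z_{k,j})_+,\qquad Q_k=\max_{0\le j\le N_k}(Z_{k,j}-r_{k,j})_+.$$

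Let $G_k$ be the gap of the champion at the start of pass $k$, and let $G_{k_\star+1}$ be the gap of the final champion. Define the tolerances

$$\ell_k=4(G_k+U_{k,0})+8\lambda g_k\quad(k\le k_\star),\qquad\ell_{k_\star+1}=G_{k_\star+1}.$$

A trial in pass $k$ is *far* if its gap exceeds $\ell_k$, and *near* otherwise. Trial $0$ is always near. Finally, let

$$k_0=\min\{k\ge0:\varepsilon N<4M_k\}\le k_\star+1.$$

Let $\mathcal R^{\rm far}$ be the expected regret of all far trials. Let $\mathcal R^{\rm near}$ be that of the near trials in passes $k<k_0$. Every other round costs at most $\max_{k\ge k_0}\ell_k$, so

$$\mathcal R_T[\mu]\le\mathcal R^{\rm far}+\mathcal R^{\rm near}+T\,\mathbb E\max_{k_0\le k\le k_\star+1}\ell_k.\tag{5}$$

*1) Quality of the Champion:* The next two lemmas bound the last term of (5). They are proved in Appendix B.

**Lemma 1.** *Conditionally on the actions tested in pass $k$, we have $\|U_{k,j}\|_2\le C\rho g_k$ for each $j$, and $\|Q_k\|_2\le C\lambda g_k$. Without the screen, $\rho$ can be replaced by $\lambda$.*

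**Lemma 2.** *For $k\le k_0$, we have $\|\ell_k\|_2\le C\rho g_k$. Moreover,*

$$\mathbb E\max_{k_0\le k\le k_\star+1}\ell_k\le C\rho(\varepsilon N)^{1-p}.$$

*2) Cost of the Trials:* The length of a run has a bound that does not involve $\nu_p$.

**Lemma 3.** *Fix an action with clipped mean $\bar r=\mathbb E[\mathbf R]_M$, and let $\theta\in[-M,6M]$ with $\theta\ne\bar r$. Let $\tau(\theta)=\inf\{s\ge1:V_s\le\theta\}$ in an unlimited run. Then*

$$\mathbb E\big[\tau(\theta);\,\tau(\theta)<\infty\big]\le\frac{10M}{|\bar r-\theta|}.$$

*If $\bar r<\theta$, then $\tau(\theta)$ is almost surely finite.*

**Lemma 4.** $\mathcal R^{\rm far}\le C\lambda N$.

**Lemma 5.** $\mathcal R^{\rm near}\le C\rho N$.

These lemmas are proved in Appendix C. A single pass can already cost order $N$, so the passes cannot be bounded separately. We instead fix the gap of a challenger and sum its cost over all passes, using

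$$\kappa(y):=\min(y,1/y),\qquad\kappa(0):=0,\qquad\sum_{k\in\mathbb Z}\kappa(2^ky)\le4.\tag{6}$$

*3) Regret Bound of MR-ST:* We can now prove the main result.

**Theorem 2.** *Assume (3), and run MR-ST with any $c>0$ and $N\ge1$. For all $T\ge1$, and all $\mu$ and $\varepsilon>0$ with $\pi\{a:r_a\ge\mu\}\ge\varepsilon$,*

$$\mathcal R_T[\mu]\le Cc\lambda\ln^3(e\lambda)\big[N+T(\varepsilon N)^{1-p}\big].$$

*In particular, $\mathcal R_T(m)$ is at most (2) for every $1\le m\le K$.*

*Proof:* Insert Lemmas 2, 4 and 5 into (5), and multiply by $c$ to restore the units. For the last claim, take $\mu=r_{(m)}$ and $\varepsilon=m/K$. □

For $m=1$ and $N=K^{1/q}T^{1/p}$, the two terms in (2) are equal. Hence

$$\mathcal R_T\le Cc\lambda\ln^3(e\lambda)K^{1-1/p}T^{1/p}.$$

Restarting on epochs of length $2^i$ with $N=K^{1/q}2^{i/p}$ gives the same bound for unknown $T$, because the epoch bounds form a geometric series.

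To describe the whole trade-off, let $W(m)$ be the worst regret of an algorithm over instances with $\nu_p\le1$ and at least $m$ optimal actions. Set

$$\Psi_N(m)=\min\big\{T,\ N+T(K/(mN))^{p-1}\big\}.$$

**Corollary 2.** *Let $K\ge2$. For every $N\ge1$, MR-ST with $c=1$ has $W(m)\le C\Psi_N(m)$ for all $m$. Conversely, for every algorithm there is an $N\ge1$ such that $W(m)\ge\Psi_N(m)/129$ for all $m\le K/2$.*

The proof is in Appendix A.

*4) Regret Bound of MR-T:* The factor $\ln^3(e\lambda)$ comes only from the screen, and a single quantile does not need the screen.

**Theorem 3.** *Under (3), for $T\ge K/m$, MR-T satisfies*

$$\mathcal R_T(m)\le C\big(c+\nu_pc^{1-p}\big)(K/m)^{1-1/p}T^{1/p}.$$

The proof is in Appendix D. The linear dependence on $\nu_p$ cannot be improved. To see this, let $m\le K/2$ and $\Phi=(K/m)^{1/q}T^{1/p}$. By Theorem 1, regret at most $A\Phi$ on easy instances forces regret at least $\min\{T,\nu_pA^{1-p}\Phi\}/128$ for every $\nu_p\ge1$.

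## V. Further Consequences

### A. Memory

Both methods store the champion, the challenger, the threshold, a running sum, a running minimum and a few counters. They do not need rewards of unlimited precision. Rounding rewards toward zero to multiples of $c/T$ preserves (3) and adds at most $2c$ to the regret bounds. Each stored statistic is then specified by a constant number of integers. For $N\le T$, the state kept between rounds has $O(\log(KT))$ bits.

### B. Tails With an Infinite $p$th Moment

The upper bounds use (3) only through the following consequence, written in units of $c$:

$$\mathbb E\min\{|\mathbf R|,\mathbf R^2/H\}\le\lambda H^{1-p}\quad\text{for all }H>0.\tag{7}$$

Suppose that $p<2$ and $\mathbb P(|\mathbf R|>x)\le\nu x^{-p}$ for all $x>0$. Integrating the tail gives (7) with $\lambda=\max\{1,\nu(\frac2{2-p}+\frac1{p-1})\}$. The same rates therefore hold for Pareto and Fréchet rewards whose tail index is exactly $p$.

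### C. A Continuum of Actions

Theorem 2 does not require $\mathcal A$ to be finite. Let $\pi$ be uniform on $[0,1]^D$, and suppose that $r_{a_\star}-r_a\le\|a-a_\star\|_\infty^\alpha$ for a maximizer $a_\star$. Put $\zeta=\alpha/D$. For each $\varepsilon\in(0,1]$, actions of total measure at least $\varepsilon$ are within $\varepsilon^\zeta$ of optimal. Taking $c=1$ and $\varepsilon=N^{-(p-1)/(\zeta+p-1)}$ gives

$$\mathcal R_T\le C\rho\Big[N+TN^{-\frac{\zeta(p-1)}{\zeta+p-1}}\Big]$$

simultaneously for all $\alpha>0$.

For $p=2$ and $D=1$, these are the adaptive rates of [6] without logarithms. For $\alpha=1$, balancing the two terms gives $T^{\frac{1+D(p-1)}{p+D(p-1)}}$. This is the worst case rate of [20], now without logarithms in $T$ or knowledge of $\nu_p$.

## VI. Conclusion

We determined the optimal regret trade-off across quantiles for heavy-tailed bandits. It is attained in constant memory and without knowledge of the moment bound or the horizon. The minimax rate of [1] follows as a special case, with a nearly linear coefficient in $\nu_p$, or a linear one when only one quantile matters.

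Our methods still require $p$, and we do not claim gap-dependent logarithmic regret for them. We have not optimized constants or run experiments. Whether adaptation to all quantiles requires any logarithmic factor in $\nu_p$ remains open.

## Appendix A: Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1:* Put $\varepsilon=m/K$ and

$$2\Delta=\min\{1,\nu(16\varepsilon B)^{1-p}\},\qquad\eta=(2\Delta/\nu^{1/p})^q\le1.$$

Since $16^{1-p}\ge1/16$, it suffices to find an admissible instance with regret at least $\Delta T/4$.

Consider the easy instance in which $\lfloor K/2\rfloor$ actions pay $\Delta$ and the others pay $0$. Let $B_0\le B$ be its regret. If $B_0\ge\Delta T/4$, we are done.

Otherwise, let $S$ consist of the $m$ zero-reward actions with the fewest expected pulls, and let $n_S$ be their total number of pulls. There are at least $K/2$ zero-reward actions, so $\mathbb En_S\le2\varepsilon B_0/\Delta$. Hence

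$$\mathbb En_S\le T/4,\qquad\eta\,\mathbb En_S\le4\varepsilon B(2\Delta/\nu)^{1/(p-1)}\le1/4.$$

Now let each action in $S$ pay $2\Delta/\eta$ with probability $\eta$, and $0$ otherwise. These $m$ actions have mean $2\Delta$ and $p$th moment $\nu$, so they are optimal. A history in which they pay only zeros has likelihood ratio $(1-\eta)^{n_S}$ relative to the easy instance. With expectations taken in the easy instance, the new regret is therefore at least

$$\Delta\,\mathbb E\big[(T-n_S)(1-\eta)^{n_S}\big]\ge\Delta\big(T-\mathbb En_S-T\eta\,\mathbb En_S\big)\ge\Delta T/2.\qquad\square$$

*Proof of Corollary 2:* The upper bound follows from Theorem 2 and the trivial bound $\mathcal R_T\le2T$.

For the converse, take $N=W(\lfloor K/2\rfloor)$. Give reward $1$ to the $\lfloor K/2\rfloor$ actions least likely to be selected first, and reward $-1$ to the others. The first round alone shows that $N\ge1$.

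For $m\le K/2$, monotonicity gives $W(m)\ge N$. Theorem 1 gives $128W(m)\ge T\min\{1,(K/(mN))^{p-1}\}$. Adding these two inequalities proves the claim. □

## Appendix B: Proofs of Lemmas 1 and 2

We begin with standard exponential-moment bounds for clipped rewards, in the spirit of [2], [18].

**Lemma 6.** *Let $X_i$ be i.i.d. with mean $r$ and satisfy (7). Fix $H>0$, and put $\beta=\lambda H^{1-p}$ and $S_s=\sum_{i\le s}([X_i]_H-r)$. Then $|\mathbb E[X_1]_H-r|\le\beta$. For either sign,*

$$\mathbb P(\pm S_s\ge sz)\le(e\beta/z)^{sz/H}\qquad(z>0).\tag{8}$$

*Moreover,*

$$\mathbb P(\exists s\ge1:-S_s\ge3H+sz)\le(\beta/z)^3\qquad(z\ge e\beta).\tag{9}$$

*Proof:* The bias bound follows from $|x-[x]_H|\le\min(|x|,x^2/H)$. For $u\ge0$ and real $y$,

$$e^{u[y]_1}\le1+uy+e^u\min(|y|,y^2).$$

For $|y|\le1$, this follows from the power series. For $y>1$, the right side is at least $e^u$. For $y<-1$, it is at least $1$. Taking $y=\pm X_1/H$ gives

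$$\mathbb E\exp\big(\pm u([X_1]_H-r)/H\big)\le\exp(e^u\beta/H).$$

Inequality (8) is trivial for $z<e\beta$. For $z\ge e\beta$, choose $u=\ln(z/\beta)\ge1$. Markov's inequality then gives (8).

With the same $u$, the process $\exp(-uS_s/H-sz/H)$ is a nonnegative supermartingale starting at $1$. On the event in (9), it reaches at least $e^{3u}$. The maximal inequality gives (9). □

For the screen, put $w_d=3H_d/s_d$ and $\beta_d=\lambda H_d^{1-p}$. By (4) and $p\le2$,

$$\frac32\cdot\frac{2^dg}{(d+1)^2}\le w_d\le3\cdot\frac{2^dg}{(d+1)^2},\qquad\beta_d\le\lambda g(d+1)^2.\tag{10}$$

*Proof of Lemma 1:* Fix an action with mean $r$. Apply (8) with deviation $z+w_d$, for which the exponent is at least $3$. For $z\ge0$,

$$\mathbb P(r-Y_d\ge z)\le\min\big\{1,(e\beta_d/(z+w_d))^3\big\}.$$

Integrating against $2z\,dz$ and using (10), we obtain

$$\mathbb E(r-Y_d)_+^2\le\min\Big\{3(e\beta_d)^2,\frac{(e\beta_d)^3}{w_d}\Big\}\le C\lambda^2g^2(d+1)^4\min\{1,\lambda(d+1)^42^{-d}\}.$$

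The terms with $d\le2\log_2\lambda$ sum to at most $C\lambda^2g^2\ln^5(e\lambda)$. The other terms have $\lambda2^{-d}\le2^{-d/2}$, so they sum to at most $C\lambda^2g^2$.

By (9) with $H=M$, we also have $\mathbb E(r-\min_sV_s)_+^2\le C\lambda^2g^2$. Adding these bounds gives $\|U_{k,j}\|_2\le C\rho g$. Without the screen, only the last bound is needed.

For $Q_k$, note that $Z\le V_L$ and $3M/L\le3g$. Put $x=\lceil\ln(N_k+1)\rceil\ge1$, so that $L/M\ge x/g$. For $z\ge e^2\lambda g$, inequality (8) and a union bound give

$$\mathbb P(Q_k\ge3g+z)\le(N_k+1)e^{-xz/g}\le e^{1-z/g}.$$

Hence $\|Q_k\|_2\le C\lambda g$. □

*Proof of Lemma 2:* Within a pass, the threshold never decreases, and after trial $j$ it is at least $Z_{k,j}$. It exceeds the current champion's score by at most $2g_k$. The champion at the end of the pass therefore has mean at least

$$r_{k,j}-U_{k,j}-2g_k-Q_k\qquad\text{for every }0\le j\le N_k.$$

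Let $j^\star$ index the first challenger whose mean is at least $\mu$. On the event $F_k$ that there is none, set $j^\star=0$. Then

$$G_{k+1}\le G_k\mathbb I[F_k]+E_k,\qquad E_k:=U_{k,j^\star}+2g_k+Q_k.\tag{11}$$

The index $j^\star$ depends only on the actions tested, so Lemma 1 gives $\|E_k\|_2\le C\rho g_k$. The event $F_k$ is independent of $G_k$ and has probability at most $e^{-\varepsilon N_k}$.

For $k<k_0$, we have $\varepsilon N_k\ge4$. Hence

$$\frac{\|G_{k+1}\|_2}{g_{k+1}}\le2e^{-2}\frac{\|G_k\|_2}{g_k}+C\rho.\tag{12}$$

By (7) with $H=1$, all means lie in $[-2\lambda,2\lambda]$. Since some mean is at least $\mu$, every gap is at most $4\lambda$. In particular, $G_0\le4\lambda$. As $2e^{-2}<1$, (12) gives $\|G_k\|_2\le C\rho g_k$ for $k\le k_0$. Together with Lemma 1, this proves the first claim.

For later passes, (11) gives $\max_{k\ge k_0}G_k\le G_{k_0}+\sum_{k=k_0}^{k_\star}E_k$. Consequently,

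$$\mathbb E\max_{k\ge k_0}\ell_k\le4\,\mathbb EG_{k_0}+\sum_{k=k_0}^{k_\star}\big(4\,\mathbb EE_k+4\,\mathbb EU_{k,0}+8\lambda g_k\big)\le C\rho g_{k_0}.$$

Finally, $g_{k_0}=M_{k_0}^{1-p}\le(\varepsilon N/4)^{1-p}\le4(\varepsilon N)^{1-p}$. □

## Appendix C: Proofs of Lemmas 3–5

Every score lies in $[-M,4M]$. Every challenger therefore faces a threshold in $[-M,6M]$.

*Proof of Lemma 3:* Put $\xi_i=[\mathbf R_i]_M-\theta$ and $y=\bar r-\theta$. Then $\tau=\tau(\theta)$ is the first time at which $\sum_{i\le s}\xi_i\le-3M$.

Suppose that $y<0$. Since $\xi_i\ge-7M$, the stopped sum is at least $-10M$. Wald's identity gives $|y|\,\mathbb E\min(\tau,s)\le10M$. Letting $s\to\infty$ proves both claims in this case.

Suppose that $y>0$. Then $|\theta|\le M$, so $|\xi_i|\le2M$. If $\xi_1\ge0$ almost surely, then $\tau=\infty$ and there is nothing to prove. Otherwise we use the classical Cramér change of measure.

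The convex function $\varphi(t)=\mathbb Ee^{-t\xi_1}$ has $\varphi(0)=1$ and $\varphi'(0)=-y<0$, and it tends to infinity. Thus $\varphi(\gamma)=1$ for some $\gamma>0$. Let $\tilde{\mathbb P}$ make the increments i.i.d. with density $e^{-\gamma\xi}$ relative to their original law. Their new mean is $-\tilde y$, where $\tilde y=\varphi'(\gamma)>0$.

On $\{\tau=s\}$, the likelihood ratio $d\mathbb P/d\tilde{\mathbb P}$ of the first $s$ increments is at most $e^{-3\gamma M}$. The stopped sum is at least $-5M$. Wald's identity under $\tilde{\mathbb P}$ therefore gives

$$\mathbb E[\tau;\tau<\infty]\le e^{-3\gamma M}\,\tilde{\mathbb E}\tau\le e^{-3\gamma M}\,5M/\tilde y.\tag{13}$$

Taylor's formula at $0$ and at $\gamma$ yields

$$\gamma y=\int_0^\gamma t\,\varphi''(\gamma-t)\,dt,\qquad\gamma\tilde y=\int_0^\gamma t\,\varphi''(t)\,dt.$$

Since $\varphi''(t)=\mathbb E\,\xi_1^2e^{-t\xi_1}$ and $|\xi_1|\le2M$, we have $\varphi''(t)\ge e^{-2\gamma M}\varphi''(\gamma-t)$ on $[0,\gamma]$. Hence $\tilde y\ge e^{-2\gamma M}y$, and (13) is at most $5M/y$. □

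*Proof of Lemma 4:* Consider a far trial, and condition on the earlier trials and on its action. Let $r$ be its mean and $\Delta$ its gap. We have $\theta\ge Z_{k,0}\ge\mu-G_k-U_{k,0}$ and $\Delta>\ell_k$. Using the bias bound in Lemma 6, we get

$$\theta-r\ge\tfrac34\Delta,\qquad\theta-\bar r\ge\tfrac34\Delta-\lambda g\ge\max(5g,\Delta/2).\tag{14}$$

Define

$$b_d=\frac{12\cdot2^d}{(d+1)^2}+6\lambda(d+1)^2,$$

which does not depend on the pass. By (10), $gb_d\ge4w_d+2e\beta_d$.

Suppose that $\Delta\ge gb_d$. The event $Y_d>\theta$ then requires the clipped block average to exceed $r$ by at least $\Delta/2$. In (8) with $z=\Delta/2$, the exponent is at least $6$ and the base is at most $gb_d/\Delta$. Thus, whether or not $\Delta\ge gb_d$,

$$\mathbb P(Y_d>\theta)\le\min\{1,(gb_d/\Delta)^2\}.$$

The first block has one pull. Passing block $d\ge1$ leads to a block of $2s_d$ pulls. Passing block $0$ leads to an independent run, whose expected length is at most $2M/g\le2s_0$ by Lemma 3 and (14). The conditional expected regret of the trial is therefore at most

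$$\Delta+\sum_{d=0}^{\log_2n}2s_d\Delta\min\{1,(gb_d/\Delta)^2\}\le4\lambda+4M\sum_{d\ge0}2^{-d}b_d\,\kappa(2^k\Delta/b_d).$$

The right side depends on the trial only through $k$ and $\Delta$. We may drop the condition that the trial is far and average over an action drawn from $\pi$. The law of its gap is the same in every pass. Summing over all trials and applying (4) and (6), we obtain

$$\begin{aligned}\mathcal R^{\rm far}&\le4\lambda\sum_kN_k+8N\sum_{d\ge0}2^{-d}b_d\;\mathbb E_\pi\sum_k\kappa(2^k\Delta/b_d)\\&\le16\lambda N+32N\sum_{d\ge0}2^{-d}b_d\le C\lambda N.\qquad\square\end{aligned}$$

*Proof of Lemma 5:* Fix $k<k_0$. By Lemma 2, $\|\ell_k\|_2\le Ag_k$, where $A=C\rho$ does not depend on $k$. Each trial has at most $2n+L\le3L$ pulls. The near trials among $0,\dots,J$ thus have expected regret at most $3L(J+1)Ag$.

Now let $j>J$, and put $\vartheta=\max_{0\le i\le J}Z_{k,i}$. Trial $j$ faces a threshold $\theta\ge\vartheta+2g$. Condition on the earlier trials and on its action. There are two cases.

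- If $\bar r\le\vartheta+g$, then $\theta-\bar r\ge g$. By Lemma 3, the expected length of the run is at most $10M/g\le10n$.
- If $\bar r>\vartheta+g$, suppose that the run starts and that $Z_{k,j}\le\vartheta$. All screen statistics exceed $\theta$, so $\tau(\vartheta)\le L$, and the run ends by time $\tau(\vartheta)$. By Lemma 3 at $\vartheta$, this event contributes at most $10n$ to the expected length. On the event $Z_{k,j}>\vartheta$, the length is at most $L$.

In both cases, the conditional expected number of pulls, including the screen, is at most $12n+L\,\mathbb P(Z_{k,j}>\vartheta\mid\cdot)$. The contribution of trial $j$ to $\mathcal R^{\rm near}$ is therefore at most

$$12n\,\mathbb E\big[\Delta\,\mathbb I[\Delta\le\ell_k]\big]+L\,\mathbb E\Big[\ell_k\,\mathbb I\big[Z_{k,j}>\max_{1\le i\le J}Z_{k,i}\big]\Big].\tag{15}$$

The action–score pairs of the challengers in pass $k$ are i.i.d. They are independent of $\ell_k$, which is determined by earlier passes and trial $0$. By symmetry, the second term of (15) is at most $LAg/(J+1)$. Chebyshev's inequality gives $\mathbb P(\ell_k\ge x)\le\min\{1,(Ag/x)^2\}$ for $x>0$. Hence the first term is at most $12nAg\,\mathbb E_\pi\kappa(2^k\Delta/A)$.

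We have $3(J+1)+N_k/(J+1)\le7\sqrt{N_k}$ and $Lg\le2M\lceil\ln(N_k+1)\rceil$. All near trials of the pass thus cost at most

$$24AM_kN_k\,\mathbb E_\pi\kappa(2^k\Delta/A)+CAM_kN_k^{3/4}.\tag{16}$$

By (4) and (6), the first terms of (16) sum over $k$ to at most $192AN$. The second term is at most $CAN(M_k/N)^{1/4}$. Since $M_k\le2^{k-k_\star}N$, these terms sum to at most $CAN$. □

## Appendix D: Proof of Theorem 3

Take $\mu=r_{(m)}$ and $\varepsilon=m/K$. There is no screen, so Lemma 1 holds with $\lambda$ in place of $\rho$. Every pass has $\varepsilon N_k\ge4$, so (12) holds with the same replacement for all $k\le k_\star$. Thus $\|\ell_k\|_2\le C\lambda g_k$ for all $k\le k_\star+1$.

By (14) and Lemma 3, a far trial has expected regret at most $20M_k$. The derivation of (16) applies to every pass with $A=C\lambda$. Since $\kappa\le1$, the whole of pass $k$ costs at most $C\lambda M_kN_k$.

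The definition of $k_\star$ gives $M_{k_\star}=2^{k_\star q/p}\le(\varepsilon T)^{1/p}$ and $g_{k_\star+1}\le(\varepsilon T)^{-1/q}$. Also $N_k\le5/\varepsilon$ and $\sum_{k\le k_\star}M_k\le2M_{k_\star}$. Adding the regret of the final champion, we obtain

$$\mathcal R_T(m)\le C\lambda\big(\varepsilon^{-1}M_{k_\star}+Tg_{k_\star+1}\big)\le C\lambda\,\varepsilon^{-1/q}T^{1/p}.$$

Multiplying by $c$ and using $c\lambda\le c+\nu_pc^{1-p}$ completes the proof. □
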